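# Short Association Rules and the Limits of Table Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a shortest association rule with confidence at least $c$ from a given template was shown to be NP-hard by H. S. Nguyen and S. H. Nguyen. We study what remains of this hardness when approximate answers are accepted and a solver of unlimited power is available. A probabilistic polynomial time algorithm holds a table with $n$ objects and a template with $m$ descriptors. It may send the solver a fixed number $j$ of arbitrary messages, of total length $n^\beta\,\mathrm{poly}(m)$. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we determine the least possible $\beta$ for every fixed rational $c\in(0,1]$. It is $1/\min(j,\lfloor\rho\rfloor)$ for a constant approximation ratio $\rho>1$, and $(1-\gamma)/j$ for the ratio $\gamma\ln n$, where $0<\gamma<1$. We also determine how these exponents depend on the support of the template. A sampling algorithm attains all of them.

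## 1 Introduction

Association rules [1] describe regularities in data, such as:

*At least 90% of the baskets that contain flour and yeast also contain milk and eggs.*

They are usually extracted in two steps. One first finds a template, i.e. a conjunction of descriptors satisfied by many objects. One then splits it into a short premise and a conclusion so that the rule has the required confidence. Nguyen and Nguyen [17, Theorem 2] proved that finding a shortest premise is NP-hard for every fixed confidence threshold.

This problem is a form of partial set covering (see [15]). On a table with $n$ objects the greedy method has approximation ratio $1+\ln n$ [18]. The ratio $(1-\varepsilon)\ln n$ is NP-hard to achieve, by a theorem of Dinur and Steurer [7] that strengthens the one of Feige [9]. These results do not exclude a common way of treating large tables: reduce the data first, for instance by sampling [19], and give the small instance to an expensive exact method.

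Dell and van Melkebeek [6] modelled such methods by a polynomial time algorithm that sends messages to an all-powerful solver. Their theorem implies that a deterministic algorithm for *exact* covering must send $n^{1-\varepsilon}$ bits, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Lokshtanov, Panolan, Ramanujan and Saurabh [13] studied *approximate* solutions of Hitting Set, which is our problem for confidence 100%. Under a subexponential time assumption they excluded reductions to instances of the same problem of size polynomial in the template length. They left open whether an arbitrary compression of this size is possible. Fomin et al. [10] showed that approximation and several calls to a solver do save bits for hypergraphs with small edges.

We determine the trade-off between rule length, number of messages and number of bits, up to factors $n^{\varepsilon}\mathrm{poly}(m)$, where $m$ is the template length. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, the following holds for every fixed rational confidence threshold, even for probabilistic algorithms:

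1. A constant ratio $\rho$ needs $n^{1/\lfloor\rho\rfloor-\varepsilon}$ bits, whatever the number of messages.
2. The ratio $\gamma\ln n$, for $0<\gamma<1$, needs $n^{(1-\gamma)/j-\varepsilon}$ bits if the number of messages is a constant $j$.

In particular, one compression step cannot substantially shrink the table while preserving the optimum within any constant factor. This answers the question left open in [13]. The assumption is the usual one for compression lower bounds, and it is stronger than $\mathrm P\ne\mathrm{NP}$.

Section 2 gives the definitions and the known results we use. Section 3 constructs hard distributions of formulas. The two lower bounds are proved in Section 4, and the matching algorithm is presented in Section 5. Section 6 contains final remarks.

## 2 Basic notions

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The symbol $\log$ means $\log_2$, and $\|P-Q\|$ is the total variation distance between two distributions.

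### 2.1 Templates and association rules

We follow the terminology of [17]. An *information table* consists of $n$ objects described by attributes. A *descriptor* is a condition $(a=v)$, where $a$ is an attribute and $v$ is a value. A *template* is a conjunction $T=D_1\wedge\dots\wedge D_m$ of descriptors. Its *support* $s\ge1$ is the number of objects satisfying it.

A set $P$ of descriptors of $T$ defines the rule whose premise is $P$ and whose conclusion consists of the other descriptors. The *length* of the rule is $|P|$. An *exception* of $P$ is an object satisfying $P$ but not $T$, and $ex(P)$ is the number of exceptions. The *confidence* of the rule is $s/(s+ex(P))$. It is at least $c$ exactly when
$$ex(P)\le z,\qquad\text{where } z=\lfloor s/c\rfloor-s .$$
We call such a set $P$ *feasible*. Inclusion-minimal feasible sets define the *$c$-representative rules*. Every feasible set can be trimmed to a minimal one in polynomial time. The least size of a feasible set is denoted by $opt$.

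Throughout the paper we fix rational numbers $c\in(0,1]$ and $\sigma\in[0,1)$, and consider only inputs with $s\ge n^\sigma$. For $\sigma=0$ this is no restriction. Put
$$\lambda=\begin{cases}1-\sigma&\text{if }c<1,\\ 1&\text{if }c=1.\end{cases}$$

### 2.2 Algorithms with a solver

An *assisted algorithm* is a probabilistic polynomial time algorithm that holds the whole input and may send nonempty binary messages to a *solver*. The reply is an arbitrary function, not necessarily computable, of the messages sent so far. Replies are free. The *cost* is the largest possible total length of the messages.

The algorithm has *ratio* $\rho(n)$ if, for all large $n$, it returns with probability at least $2/3$ a feasible set of size at most $\rho(n)\cdot opt$. It has *exponent* $\beta\ge0$ if its cost is $O(n^\beta m^b)$ for some constant $b\ge1$.

A *procedure* is the nonuniform version of an assisted algorithm, i.e. a probabilistic circuit that talks to a solver. Once a sequence of messages and the replies to it are hardwired, an ordinary circuit can check whether given input and random bits make the procedure send that sequence.

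### 2.3 Hypergraphs as tables

For a hypergraph $G$, let $hit(G)$ be the least size of a vertex set meeting all edges. It is infinite if some edge is empty.

**Lemma 1.** *Suppose an assisted algorithm has ratio $\rho(n)$ and cost $O(n^\beta m^b)$. For all large $n$ and every $K$ there is a procedure of size $\mathrm{poly}(n)$, with no more messages and with cost $O(n^\beta m^b)$, that works as follows. It receives a hypergraph $G$ with $m\le n$ vertices and at most $cn^\lambda/4$ edges. It says "yes" with probability at least $0.995$ if $\rho(n)\,hit(G)\le K$, and never if $hit(G)>K$.*

*Proof.* Hypergraphs with no edge or with an empty edge are decided directly. Otherwise take one binary attribute per vertex, and let $T$ say that all attributes equal 1. Create $s=\lceil n^\sigma\rceil$ objects satisfying $T$. For each edge create $z+1$ objects having zeros exactly on that edge.

We have $z+1\le s/c\le2n^\sigma/c$, and $z=0$ if $c=1$. So at most $s+n/2\le n$ objects have been created. Fill the table up to $n$ objects with further copies of an edge object. A set of descriptors is now feasible exactly when it meets all edges.

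Run five copies of the algorithm in parallel. Say "yes" if one of them returns a feasible set of size at most $K$. ∎

### 2.4 Complexity preliminaries

A *test* is a nondeterministic circuit without a solver. Conjunctions and other monotone threshold combinations of tests are again tests. The inclusion $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ holds exactly when the unsatisfiable formulas of length $N$ are recognized by tests of size $\mathrm{poly}(N)$. Formulas and circuits may be padded.

A *projection game* is a bipartite multigraph in which every edge carries a partial map on an alphabet $\Sigma$. A labelling of the vertices satisfies an edge if its map sends the left label to the right label. We use four published results.

**(K1)** (Dinur and Steurer [7, Corollary 1.4], building on [16].) For every constant $C$, a circuit of size $N$ can be turned in polynomial time into a projection game with an alphabet of polynomial size. If the circuit is satisfiable, all edges can be satisfied. Otherwise at most a fraction $(\log N)^{-C}$ can be satisfied.

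**(K2)** (A special case of [7, Corollary 1.5].) For every constant $C$, a formula $y$ of length $N$ can be turned in polynomial time into a hypergraph $G_y$ and an integer $k_0\ge1$. If $y$ is satisfiable then $hit(G_y)\le k_0$, and otherwise $hit(G_y)>Ck_0$. We may assume that $k_0$ and the vertex set depend only on $N$: start with $2C$, take disjoint copies and add isolated vertices.

**(K3)** (Valiant and Vazirani [20].) There is a distribution on systems of $O(N)$ affine equations over $\mathbb F_2$ such that every nonempty subset of $\{0,1\}^N$ contains exactly one solution with probability $\Omega(1/N)$.

**(K4)** (Goldwasser and Sipser [11], with the random bits fixed after amplification.) Let a test of size $S$ accept pairs $(y,w)$, and let $A_y$ be the set of those $w$ accepted together with $y$. For every constant $\eta>0$, some test of size $\mathrm{poly}(S)$ accepts $(y,K)$ if $|A_y|\ge K$ and rejects it if $|A_y|\le(1-\eta)K$. Here $K$ is a positive integer.

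The next two lemmas are standard.

**Lemma 2.** *Let a probabilistic circuit of size $S$ receive $y$ and a bit $\xi$, and either abort or output a string. Let $Q_y^\xi(a)$ be the probability of the output $a$, and put $W_y=\sum_a\min(Q^0_y(a),Q^1_y(a))$. For every constant $\eta\in(0,1)$ and every $\theta\in(0,1]$, some test of size $\mathrm{poly}(S)$ accepts $y$ if $W_y\ge\theta$ and rejects it if $W_y\le(1-\eta)\theta$.*

*Proof.* Let the circuit have $\Omega$ equally likely random strings. Use (K4), with error $\eta/2$, to test for a pair $(a,K)$ that for both values of $\xi$ at least $K$ random strings give the output $a$. The number of accepted pairs lies between $\Omega W_y$ and $\Omega W_y/(1-\eta/2)$. Apply (K4) again to the set of these pairs, with error $\eta/2$ and threshold $\lceil\theta\Omega\rceil$. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_M$ be independent uniform bits, and let $\tau$ be a random sequence of messages of total length at most $B$. Let $P_i^0,P_i^1$ be the distributions of $\tau$ given $\xi_i=0$ and $\xi_i=1$. Then*
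$$\frac1M\sum_i\|P_i^0-P_i^1\|\le2\sqrt{B/M}.$$

*Proof.* There are at most $4^B$ sequences. By independence, the mutual informations satisfy $\sum_iI(\xi_i;\tau)\le B\ln4$. Pinsker's inequality gives $I(\xi_i;\tau)\ge\frac12\|P_i^0-P_i^1\|^2$. Now apply the Cauchy–Schwarz inequality. ∎

## 3 Hard formulas and hidden pointers

We first turn the worst-case assumption into hard distributions. The combination of the minimax theorem with an information bound comes from Drucker's work on instance compression [8]; see also Dell [5].

Let $M=2^\mu$. A *pointer instance* is a pair $x=(\chi,H)$, where $\chi$ is a circuit of size at most $N^3$ with $N$ inputs and $H$ is a $\mu\times N$ matrix over $\mathbb F_2$. It is *negative* if $\chi$ is unsatisfiable. It is *positive* if $\chi$ has exactly one satisfying assignment $w$, and then its *pointer* is $\iota(x)=Hw$.

**Lemma 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Let $S(N)$ and $M(N)=2^{\mu(N)}$ be polynomially bounded, and fix a finite set of constants $\alpha\in(0,1)$. For infinitely many $N$ both statements below hold.*

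*(a) There are distributions $Y^-$ on unsatisfiable and $Y^+$ on satisfiable formulas of length $N$ such that every test $E$ of size at most $S$ satisfies*
$$\Pr_{y\sim Y^-}[E\text{ rejects }y]+\Pr_{y\sim Y^+}[E\text{ accepts }y]\ge\tfrac14 .$$

*(b) For each $\alpha$ there are distributions $X_\alpha^-$ on negative and $X_\alpha^+$ on positive pointer instances such that every test $E$ of size at most $S$ satisfies*
$$\Pr_{x\sim X_\alpha^+}[E\text{ rejects }(x,\iota(x))]\le\alpha+\frac4\alpha\Pr_{x\sim X_\alpha^-,\,i}[E\text{ rejects }(x,i)],$$
*where $i$ is uniform in $\{0,1\}^\mu$.*

*Proof.* We show that if either statement fails for $N$, then a test of size $\mathrm{poly}(N)$ recognizes the unsatisfiable formulas of length $N$. By the assumption, this cannot happen for all large $N$.

Suppose (a) fails. By the minimax theorem, some distribution on tests errs with probability at most $1/4$ on every formula. The majority of $O(N)$ suitable samples from it is correct on all formulas of length $N$.

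Suppose (b) fails. The minimax theorem and Hoeffding's inequality give a list of $\mathrm{poly}(N)$ tests with the following property. If $r(x,i)$ is the fraction of the list rejecting $(x,i)$, then
$$r(x^+,\iota(x^+))-\frac4\alpha\,\mathbb E_i\,r(x^-,i)\ge\frac\alpha2$$
for all positive $x^+$ and negative $x^-$. Hence $r(x^+,\iota(x^+))\ge\alpha/2$ and $\mathbb E_i\,r(x^-,i)\le\alpha/4$. Let $E^*$ be the test that accepts when $r(x,i)<\alpha/2$. It rejects the pointer of every positive instance. For every negative instance it accepts at least half of the values $i$.

Consider the following test on circuits $\chi$. It keeps a set of prefixes of assignments, initially containing only the empty prefix.

1. For $\ell=1,\dots,N$ do the following.
   - Replace every prefix by its two extensions of length $\ell$.
   - While there are at least $2M$ prefixes, guess a prefix $v$, a matrix $H$ that is zero outside its first $\ell$ columns, and an accepting computation of $E^*$ on $((\chi,H),Hv)$. Delete $v$.
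2. Accept if no remaining assignment satisfies $\chi$.

If $\chi$ has exactly one solution, its prefixes are never deleted, so the test rejects.

If $\chi$ is unsatisfiable, the guesses are always possible. Indeed, a random affine map sends the prefixes to pairwise independent uniform values. By the second moment inequality, each value is attained with probability at least $2/3$. So for some $H$ the prefixes have at least $2M/3$ different images, and $E^*$ accepts one of them. Thus the test accepts.

By (K3) and a union bound, there is a list of $\mathrm{poly}(N)$ affine systems such that every satisfiable formula of length $N$ has exactly one common solution with some system on the list. Run the test above on the conjunction of the formula with each system, and accept if all runs accept. This recognizes the unsatisfiable formulas. ∎

Both inequalities of Lemma 4 are linear. They therefore also hold for a test chosen at random, independently of its input.

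Our first application says that a correct procedure must let its input influence its messages.

**Lemma 5.** *For every polynomial $S_0$ there is a polynomial $S$ with the following property. Let $Y^-,Y^+$ satisfy Lemma 4(a) for $S$. Let a procedure of size $S_0(N)$ decide satisfiability of every formula $y$ of length $N$ with error at most $0.01$, and let $P_y$ be the distribution of its message sequence. Then for every fixed formula $y^0$ of length $N$,*
$$\mathbb E_{y\sim Y^-}\|P_y-P_{y^0}\|\ge0.09 .$$

*Proof.* Let $W_y(\tau)$ be the probability that the procedure sends $\tau$ and answers "unsatisfiable". Draw $\tau\sim P_{y^0}$ and hardwire it together with the replies. Lemma 2, applied to a circuit with only one possible output, gives a test that accepts $y$ if $W_y(\tau)\ge P_{y^0}(\tau)/2$ and rejects it if $W_y(\tau)\le P_{y^0}(\tau)/4$.

A satisfiable $y$ is accepted with probability at most $4\sum_\tau W_y(\tau)\le0.04$. An unsatisfiable $y$ is rejected with probability at most
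$$2\sum_\tau\big(P_{y^0}(\tau)-W_y(\tau)\big)_+\le2\|P_y-P_{y^0}\|+0.02 .$$
The claim follows from Lemma 4(a). ∎

## 4 From hard formulas to optimal association rules

### 4.1 Constant ratios

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $\rho\ge1$ be a constant. No assisted algorithm with ratio $\rho$ has an exponent smaller than $\lambda/\lfloor\rho\rfloor$, whatever its number of messages.*

*Proof.* We pack many formulas into one hypergraph and select among them by a Reed–Solomon code. Codes have been used to create covering gaps before, for example in [12].

Put $r=\lfloor\rho\rfloor$, and suppose the cost is $O(n^\beta m^b)$ with $\beta<\lambda/r$. Choose $\zeta>0$ with $\beta+4\zeta<\lambda/r$. Put $d=\lceil2b/\zeta\rceil$, and choose an integer $L$ with
$$(r+1)(L-d)\ge\rho(L+1).$$
Apply (K2) with $C=(r+1)L$.

Let $n=N^a$ for a large integer constant $a$. Let $q$ be the largest power of two with $q^{dr}\le n^{\lambda-2\zeta}$, and put $M=q^d$. Fix $L$ points of $\mathbb F_q$. Suppose we are given $M$ formulas $y_p$ of length $N$, indexed by the polynomials $p$ of degree less than $d$ over $\mathbb F_q$. We construct a hypergraph $G$.

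1. Its vertices are the common vertices of the hypergraphs $G_{y_p}$, and all triples $(x,o,v)$, where $x$ is one of the $L$ points, $o\in[k_0]$ and $v\in\mathbb F_q$.
2. To form an edge, choose distinct points $x_1,\dots,x_d$ among the $L$, indices $o_1,\dots,o_d\in[k_0]$ and $r$-element sets $A_1,\dots,A_d\subset\mathbb F_q$. Exactly $r^d$ polynomials satisfy $p(x_i)\in A_i$ for all $i$. For each of them choose an edge $e_p$ of $G_{y_p}$. The new edge is
$$\{(x_i,o_i,v): i\in[d],\ v\notin A_i\}\ \cup\ \bigcup_pe_p .$$

We include all these edges. There are at most $qN^{O(1)}$ vertices and $M^rN^{O(1)}$ edges, with exponents independent of $a$. For large $a$ we therefore have $m\le n^{\zeta/b}$ and at most $n^{\lambda-\zeta}$ edges.

Suppose some $y_p$ is satisfiable. Take all vertices $(x,o,p(x))$ and a smallest hitting set of $G_{y_p}$. An edge missing the former vertices contains an edge of $G_{y_p}$. Hence $hit(G)\le(L+1)k_0$.

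Suppose all $y_p$ are unsatisfiable, and let $Z$ be a vertex set of size at most $K=(r+1)(L-d)k_0$. By counting, there are $d$ distinct points $x_i$ and indices $o_i$ such that $Z$ has at most $r$ vertices of each form $(x_i,o_i,\cdot)$. Choose $A_i$ to contain their last coordinates. Since $|Z|\le Ck_0$, each $e_p$ can be chosen disjoint from $Z$. The resulting edge misses $Z$, so $hit(G)>K$.

Lemma 1 now gives a procedure deciding whether some $y_p$ is satisfiable. Its cost is $B=O(n^{\beta+\zeta})=o(M)$.

Take a large $N$ and a distribution $Y^-$ from Lemma 4, for a sufficiently large polynomial $S$. Fix an unsatisfiable formula $y^0$. For each $p$, put $y^0_p=y^0$ and draw $y_p^1\sim Y^-$ independently. Run the procedure on the formulas $y_p^{\xi_p}$, where the $\xi_p$ are independent uniform bits. For fixed formulas, let $P_p^0,P_p^1$ be the distributions of the messages given $\xi_p=0,1$.

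If we fix $p$ and hardwire the formulas at the other positions, we obtain a procedure deciding satisfiability of the formula at position $p$. So Lemma 5 gives $\mathbb E\|P_p^0-P_p^1\|\ge0.09$ for every $p$. By Lemma 3, the average of these distances is at most $2\sqrt{B/M}=o(1)$. This is a contradiction. ∎

### 4.2 Logarithmic ratios

The bound of Theorem 1 tends to zero as $\rho$ grows. For a fixed number of messages, much larger ratios remain expensive.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fix an integer $j\ge1$ and a number $\gamma\in(0,\lambda)$. No assisted algorithm with at most $j$ messages and ratio $\gamma\ln n$ has an exponent smaller than $(\lambda-\gamma)/j$.*

We use an intermediate problem. An *$(N,M,j)$-tree* is a complete $M$-ary tree of depth $j$, with a pointer instance at every inner node and a formula of length $N$ at every leaf. The children of a node are indexed by $\{0,1\}^\mu$. The tree is *proper* if, starting at the root and following pointers, we meet only positive instances until we reach a leaf. Its *value* is "yes" if the formula at this leaf is satisfiable, and "no" otherwise.

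The next lemma adapts round elimination from communication complexity [14]. Pointer chasing in trees was applied to streaming Set Cover in [3]. In our setting one party sees the entire tree, and the pointers are hidden from it only by computational hardness.

**Lemma 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $M(N)$ be a polynomially bounded power of two. There are no procedures of size $\mathrm{poly}(N)$ which, for all large $N$, have both properties below:*

- *on every $(N,M,j)$-tree they send at most $j$ messages of total length at most $B$, where $1\le B=o(M)$;*
- *on every proper tree they compute the value with error at most $0.01$.*

*Proof.* Suppose such procedures exist. We may assume that they send exactly $j$ messages. Put $\kappa=2\sqrt{B/M}=o(1)$, and define
$$\alpha_{j-1}=0.01,\qquad\alpha_{\ell-1}=\alpha_\ell^3/32\quad(0\le\ell<j).$$
Take a large $N$ and distributions from Lemma 4 for these constants. The tests below have polynomial size independent of the distributions, so $S$ can be chosen beforehand.

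Give every node $u$ two possible contents $y_u^0,y_u^1$. The first is an arbitrary fixed pointer instance or formula, as appropriate. The second is drawn independently, from $X^-_{\alpha_\ell}$ if $u$ has depth $\ell<j$, and from $Y^-$ if $u$ is a leaf. Unless we specify its content, node $u$ holds $y_u^{\xi_u}$, where the $\xi_u$ are independent uniform bits. All distributions of messages below are over these bits and the random bits of the procedure.

Independently, draw $x_\ell\sim X^+_{\alpha_\ell}$ for $0\le\ell<j$. Their pointers define a path $u_0,\dots,u_j$ from the root. Let $P_\ell^\xi$ be the distribution of the first $\ell$ messages when $u_0,\dots,u_{\ell-1}$ hold $x_0,\dots,x_{\ell-1}$ and $u_\ell$ holds $y^\xi_{u_\ell}$. Put
$$\delta_\ell=\mathbb E\|P_\ell^0-P_\ell^1\| .$$
Clearly $\delta_0=0$. When all of $x_0,\dots,x_{j-1}$ are in place, the tree is proper and the procedure decides satisfiability of the formula at $u_j$. So Lemma 5 gives $\delta_j\ge0.09$.

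We claim that for $\ell<j$ and $\alpha=\alpha_\ell$,
$$\delta_{\ell+1}\le3\alpha+4(\delta_\ell+\kappa)/\alpha^2. \tag{1}$$
By induction, (1) gives $\delta_{\ell+1}\le4\alpha_\ell$ for large $N$. Then $\delta_j\le0.04$, which is a contradiction.

To prove (1), put $x_0,\dots,x_{\ell-1}$ in place and let $u=u_\ell$. Let $P_x$ be the distribution of the first $\ell$ messages when $u$ holds $x$. Let $Q^\xi_{x,i}$ be the distribution of the first $\ell+1$ messages when, in addition, the bit of the $i$-th child of $u$ is $\xi$. For a sequence $\tau$ of $\ell$ messages put
$$W_{x,i}(\tau)=\sum_a\min\big(Q^0_{x,i}(\tau,a),Q^1_{x,i}(\tau,a)\big).$$
Then
$$W_{x,i}(\tau)\le P_x(\tau),\qquad\sum_\tau W_{x,i}(\tau)=1-\|Q^0_{x,i}-Q^1_{x,i}\|. \tag{2}$$

Draw $\tau\sim P^0_\ell$ and hardwire it together with the replies. Lemma 2 gives a test that

- accepts $(x,i)$ if $W_{x,i}(\tau)\ge(1-\alpha)P^0_\ell(\tau)$;
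- rejects $(x,i)$ if $W_{x,i}(\tau)\le(1-2\alpha)P^0_\ell(\tau)$.

This random test depends neither on $y_u^1$ nor on $x_\ell$.

First let $x=y_u^1$, and let $i$ be uniform. By (2), the probability of rejection is at most
$$\frac1\alpha\,\mathbb E\sum_\tau\big(P^0_\ell(\tau)-W_{x,i}(\tau)\big)_+\le\frac1\alpha\,\mathbb E\Big(\|P_\ell^0-P_x\|+\|Q^0_{x,i}-Q^1_{x,i}\|\Big)\le\frac{\delta_\ell+\kappa}\alpha .$$
The last step uses Lemma 3 for the bits of the children of $u$.

Next let $x=x_\ell$ and $i=\iota(x)$. Then $Q^\xi_{x,i}=P^\xi_{\ell+1}$. By (2), the probability of acceptance, multiplied by $1-2\alpha$, is at most $1-\delta_{\ell+1}$. So the probability of rejection is at least $\delta_{\ell+1}-2\alpha$.

Substituting these two bounds into Lemma 4(b) gives (1). ∎

It remains to encode a tree as a hypergraph with few vertices. The random partition in the construction is Feige's [9].

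**Lemma 7.** *Fix $j,b\ge1$ and $\gamma,\zeta>0$ with $\gamma+5\zeta<\lambda$. There are an integer constant $a$, a power of two $M=\Theta(n^{(\lambda-\gamma-5\zeta)/j})$, where $n=N^a$, and a number $k=k(N)$ with the following property. For large $N$, a probabilistic circuit of size $\mathrm{poly}(N)$ maps every $(N,M,j)$-tree to a hypergraph $G$ with at most $n^{\zeta/b}$ vertices and at most $2n^{\lambda-\zeta}$ edges. For a proper tree:*

- *if the value is "yes", then $hit(G)\le(1+o(1))k$;*
- *if the value is "no", then $hit(G)>(\gamma+\zeta)k\ln n$ with probability $1-o(1)$.*

*Proof.* Put $d=\lceil4b/\zeta\rceil$ and $C=3dj+3$. Choose an integer $t\ge2$ with
$$(\gamma+\zeta)\frac{t+2}{t-1}\le\gamma+2\zeta .$$
Let $q$ be the largest power of two with $q^{dj}\le n^{\lambda-\gamma-5\zeta}$, and put $M=q^d$. We regard pointers as vectors in $\mathbb F_q^d$. A leaf is then a sequence $p=(p_0,\dots,p_{j-1})$ of vectors, with coordinates $p_{\ell,e}$.

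*Fingerprints.* Let $\nu=\lceil3\log\log n\rceil$. For $h,x\in\mathbb F_q$, let $g_h(x)$ be the first $\nu$ coordinates of $hx$ in a fixed basis over $\mathbb F_2$. Two different elements have equal fingerprints for a fraction $2^{-\nu}\le(\log n)^{-3}$ of all $h$. We apply $g_h$ to vectors coordinatewise. Let $V=(\{0,1\}^{\nu d})^j$, so that $|V|=O((\log n)^{3dj})$.

To a leaf $p$, an element $h$ and a sequence $v=(v_0,\dots,v_{j-1})\in V$ we attach a *level* and a *statement*.

- If $v_\ell\ne g_h(p_\ell)$ for some $\ell$, the level is the least such $\ell$. Let $(\chi,H)$ be the instance at the ancestor of $p$ of depth $\ell$. The statement is that some solution $w$ of $\chi$ has $g_h(Hw)=v_\ell$.
- Otherwise the level is $j$, and the statement is that the formula at $p$ is satisfiable.

Each statement is the satisfiability of a circuit, which we pad to size $N^4$. In the first case this circuit depends only on $\chi,H,h$ and $v_\ell$.

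*Stars.* Apply (K1) to each statement, using a common alphabet $\Sigma$. Let $k_0=N^{O(1)}$ be at least $t+1$ times the number of edges of any such game. In a game with $E$ edges, give each left vertex of degree $f$ its own $f\lfloor k_0/E\rfloor$ *names* from $[k_0]$.

To draw a *star*, take the right end of a random edge, and then $t$ independent random edges at this vertex. Let $\pi_i$ be the map of the $i$-th edge and $w_i$ a random name of its left end. Stars have three properties.

(S1) Each $w_i$ takes any given value with probability at most $1/(k_0-E)\le(1+1/t)/k_0$.

(S2) For a true statement, there is a labelling $A:[k_0]\to\Sigma$ such that in every star all $\pi_i(A(w_i))$ are defined and equal.

(S3) For a false statement, any labellings $A,A'$ and any $i\ne i'$, the values $\pi_i(A(w_i))$ and $\pi_{i'}(A'(w_{i'}))$ are defined and equal with probability at most $(\log N)^{-C}$.

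The first two are immediate. For (S3), label each left vertex by applying $A$ to a random name. Label each right vertex by projecting, along a random edge, the $A'$-label of a random name of the left end. The expected fraction of satisfied edges is at least the probability in question.

*Construction.* Put $k=qk_0^{j+1}$ and $k'=\lceil k/\log n\rceil$. There are two kinds of vertices.

1. *Main vertices* are tuples $(h,v,\mathbf w,\mathbf a)\in\mathbb F_q\times V\times[k_0]^{j+1}\times\Sigma^{j+1}$. The coordinates of $\mathbf w$ and $\mathbf a$ are indexed by the levels $0,\dots,j$.
2. *Guard vertices* are tuples $(o,\ell,e,x)$ with $o\in[k']$, $0\le\ell<j$, $e\in[d]$ and $x\in\mathbb F_q$.

Their number is $m\le q^2N^{O(1)}$, with an exponent independent of $a$. Since $q^2\le n^{\zeta/(2b)}$, a large $a$ gives $m\le n^{\zeta/b}$.

A random edge for the leaf $p$ is formed as follows.

1. Choose $h\in\mathbb F_q$ and $o\in[k']$ uniformly.
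2. Include every guard vertex $(o,\ell,e,x)$ with $x\ne p_{\ell,e}$ and $g_h(x)=g_h(p_{\ell,e})$.
3. For every $v\in V$, independently:
   - Let $\ell$ be the level of $(p,h,v)$, and draw a star for its statement.
   - For $i\in[t]$, form $\mathbf w_i$ with $w_i$ in coordinate $\ell$ and independent uniform values elsewhere.
   - Draw a uniform function $F:\Sigma\to[t]$.
   - For $i\in[t]$, include every $(h,v,\mathbf w_i,\mathbf a)$ for which $\pi_i(a_\ell)$ is defined and $F(\pi_i(a_\ell))=i$.

The hypergraph $G$ has $\lceil n^{\gamma+4\zeta}\rceil$ independent random edges for each leaf, hence at most $2n^{\lambda-\zeta}$ in total. Uniform choices are simulated by random bits so that the outcome is always legal and the statistical error is exponentially small.

Now let the tree be proper, and let $p^*$ be the leaf reached by its pointers.

*Case 1: the value is "yes".* For each $h$ put $v^*(h)=(g_h(p^*_0),\dots,g_h(p^*_{j-1}))$. For $\ell<j$, the statement given by the ancestor of $p^*$ of depth $\ell$, by $h$ and by the fingerprint $g_h(p^*_\ell)$ is true. Let $A_{h,\ell}$ be its labelling from (S2). Let $A_{h,j}$ be the labelling for the formula at $p^*$.

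Let $Z$ contain, for all $h$ and $\mathbf w$, the main vertex $(h,v^*(h),\mathbf w,\mathbf a)$ in which $a_\ell$ is $A_{h,\ell}$ applied to coordinate $\ell$ of $\mathbf w$. Let it also contain all guard vertices $(o,\ell,e,p^*_{\ell,e})$. Then $|Z|=k+jdk'=(1+o(1))k$.

Consider an edge for a leaf $p$, with its choices $h$ and $o$. Let $\ell$ be the first index with $p_\ell\ne p^*_\ell$, or $\ell=j$ if $p=p^*$. If $\ell<j$ and $g_h(p_\ell)=g_h(p^*_\ell)$, then the edge contains a guard vertex of $Z$. Otherwise $(p,h,v^*(h))$ has level $\ell$, and its statement is the one labelled by $A_{h,\ell}$. By (S2), the $t$ projected labels have a common value, which $F$ sends to some $i$. The edge then contains the main vertex of $Z$ belonging to $h$ and $\mathbf w_i$. So $Z$ meets every edge.

*Case 2: the value is "no".* The circuits on the path have unique solutions, so all statements attached to $p^*$ are false. Put $R=(\gamma+\zeta)\ln n$, fix a vertex set $Z$ with $|Z|\le Rk$, and consider a random edge for $p^*$.

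The edge contains a guard vertex of $Z$ with probability at most $Rk2^{-\nu}/k'=o(1)$.

For $v\in V$ and $i\in[t]$ define the list
$$L_{v,i}=\{\mathbf a:(h,v,\mathbf w_i,\mathbf a)\in Z\},$$
where $\mathbf w_i$ is the vector drawn for $v$. Let $J$ be the total size of these lists. By (S1), $\mathbb EJ\le(t+1)R$. Hence $J\le(t+2)R$ with probability at least $1/(t+2)$.

Say that a *clash* occurs if, for some $v$ of level $\ell$ and some $i\ne i'$, there are $\mathbf a\in L_{v,i}$ and $\mathbf a'\in L_{v,i'}$ with $\pi_i(a_\ell)=\pi_{i'}(a'_\ell)$. To bound its probability, fix $h,v,i,i'$ and the coordinates of $\mathbf w_i,\mathbf w_{i'}$ other than $\ell$. The two lists are now functions of $w_i$ and $w_{i'}$, respectively. Define $A$ and $A'$ independently by taking coordinate $\ell$ of a random member of each nonempty list. If two lists of size at most $(t+2)R$ clash, these labellings have equal projections with probability at least $((t+2)R)^{-2}$. So (S3) gives
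$$\Pr[\text{clash and }J\le(t+2)R]=O\big(|V|R^2(\log N)^{-C}\big)=o(1).$$

Thus, with probability at least $1/(t+2)-o(1)$, the edge has no guard vertex of $Z$, there is no clash, and $J\le(t+2)R$. These events do not depend on the functions $F$. When they hold, the edge misses $Z$ provided that at most $J$ independent values of the functions $F$ each avoid one prescribed index. This has probability at least
$$(1-1/t)^{(t+2)R}\ge\exp\Big(-\frac{t+2}{t-1}R\Big)\ge n^{-\gamma-2\zeta}.$$
Therefore $Z$ meets all edges drawn for $p^*$ with probability at most $\exp(-\Omega(n^{2\zeta}))$. There are at most $2^m\le2^{n^\zeta}$ sets $Z$, so a union bound finishes the proof. ∎

*Proof of Theorem 2.* Suppose the cost is $O(n^\beta m^b)$ with $\beta<(\lambda-\gamma)/j$. Choose $\zeta>0$ with $\beta+7\zeta<(\lambda-\gamma)/j$. Apply Lemma 7, and then Lemma 1 with $K=(\gamma+\zeta)k\ln n$.

For large $N$, the resulting procedure computes the value of every proper tree with error at most $0.01$. On every tree, proper or not, it sends at most $j$ messages of total length $O(n^{\beta+\zeta})=o(M)$. This contradicts Lemma 6. ∎

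## 5 Searching for optimal association rules by sampling

### 5.1 The approximate algorithm

The algorithm begins with greedy steps, as in [17], and then repeatedly samples the remaining exceptions. Repeated sampling of violated constraints goes back to Clarkson [4], and it is used for streaming Set Cover (see [2]). The analysis below also accounts for the $z$ exceptions that the confidence threshold permits.

---

**Short representative association rule with a solver**

**Input:** a table, a template $T$, and integers $g\ge0$ and $j,W\ge1$.

**Output:** a $c$-representative rule.

1. If some set of at most one descriptor is feasible, return a smallest such set.
2. For every descriptor $D$ and every $k\in[m]$, perform the following run. All runs proceed in parallel, and a run stops as soon as its set $P$ is feasible.
   - (a) Set $P:=\{D\}$.
   - (b) Repeat $gk$ times: add to $P$ a descriptor removing the most exceptions.
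   - (c) Repeat $j$ times: draw $3W(8m+1)^2(m+j+2)$ exceptions of $P$ independently and uniformly. Send them, as $m$-bit rows, together with $k$. The solver returns a set $Q$ of at most $k$ descriptors satisfied by the fewest sampled rows. Set $P:=P\cup Q$.
   - (d) Add one more descriptor removing the most exceptions.
3. Take the smallest feasible set found, or all descriptors if there is none. Trim it to a minimal feasible set.

---

**Theorem 3.** *Fix $j\ge1$. Let $g=O(\log n)$, $W=O(n)$ and $W^j\ge n e^{-g}/(z+1)$. The algorithm runs in polynomial time and sends at most $j$ messages of total length $O(m^6W)$. It is exact if $opt\le1$. Otherwise, with probability at least $2/3$, its rule has length at most*
$$(g+j)(opt-1)+2 .$$

*Proof.* The messages of the $m^2$ runs are sent together, and each has $O(m^4W)$ bits. This gives the cost.

Let $P^*$ be optimal, with $|P^*|\ge2$. Consider a run with $D\in P^*$ and $k=opt-1$. It selects at most $(g+j)k+2$ descriptors, so it suffices to show that it reaches a feasible set. Put $\Delta=ex(P)-z$. We may assume that $\Delta>0$ until Step (d).

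Adding the $k$ descriptors of $Q^*=P^*\setminus\{D\}$ would make $P$ feasible. So one of them removes at least $\Delta/k$ exceptions. After Step (b) we therefore have $\Delta\le ne^{-g}$.

Consider one round of Step (c). Let $f_Q$ and $\hat f_Q$ be the fractions of the current and of the sampled exceptions that satisfy $Q$. Put $\theta=1/(8m+1)$. By the Chernoff bound, the inequality
$$|\hat f_Q-f_Q|\le\theta(f_Q+1/W)$$
fails with probability at most $2e^{-(m+j+2)}$. With probability at least $2/3$ it therefore holds for all $2^m$ sets $Q$ in all $j$ rounds.

The solver's set satisfies $\hat f_Q\le\hat f_{Q^*}$. Since $2\theta/(1-\theta)=1/(4m)$, we get
$$f_Q\le\Big(1+\frac1{4m}\Big)f_{Q^*}+\frac1{4mW}.$$
Multiply this by $ex(P)=z+\Delta$, and use $f_{Q^*}\,ex(P)\le z$. The new value of $\Delta$ is at most
$$\frac z{2m}+\frac\Delta{4mW}.$$
After $j$ rounds,
$$\Delta\le\frac{2z}{3m}+\frac{ne^{-g}}{4mW^j}<\frac{z+1}m .$$
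At least $z+1$ exceptions remain, and each violates one of the $m$ descriptors. Step (d) therefore removes at least $(z+1)/m>\Delta$ of them, which makes $P$ feasible. ∎

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $j\ge1$. The least exponent of an assisted algorithm with at most $j$ messages is*
$$\frac{\lambda}{\min(j,\lfloor\rho\rfloor)}\quad\text{for a constant ratio }\rho>1,$$
$$\frac{\lambda-\gamma}{j}\quad\text{for the ratio }\gamma\ln n,\text{ where }0<\gamma<\lambda .$$

*Proof.* The lower bounds follow from Theorems 1 and 2. For a constant ratio, apply Theorem 2 with arbitrarily small $\gamma$.

For the upper bounds, note that $n/(z+1)=O(n^\lambda)$, because $z+1\ge1$ and $z+1>(1/c-1)s$.

For the ratio $\gamma\ln n$, take $g=\lfloor\gamma\ln n\rfloor-j$ and $W=O(n^{(\lambda-\gamma)/j})$ in Theorem 3. For large $n$ the length is at most $(g+j)\,opt$.

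For a constant ratio, take $g=0$, use $j'=\min(j,\lfloor\rho\rfloor)$ messages, and take $W=O(n^{\lambda/j'})$. If $j'\ge2$, the length is at most $j'\,opt$. If $j'=1$, it is at most $opt+1$. This suffices when $opt\ge1/(\rho-1)$, and smaller optima are found by exhaustive search. ∎

### 5.2 An example

Let $c=90\%$, and consider templates supported by at least $n^{1/4}$ objects. Then $\lambda=3/4$, and Corollary 4 gives the exponents in Table 1.

| Ratio | One message | Two messages | Three messages |
|---|---|---|---|
| $1.99$ | $3/4$ | $3/4$ | $3/4$ |
| $2$ | $3/4$ | $3/8$ | $3/8$ |
| $100$ | $3/4$ | $3/8$ | $1/4$ |
| $\frac14\ln n$ | $1/2$ | $1/4$ | $1/6$ |

**Table 1.** The least exponents for $c=0.9$ and $\sigma=1/4$, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

With one message, accepting rules a hundred times longer than the optimum does not lower the exponent. With two messages, the exponent is halved as soon as the ratio reaches 2.

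## 6 Conclusions

We have extended the hardness theorem of [17] to approximate, probabilistic algorithms that use a solver of unlimited power. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, Corollary 4 gives the exact exponent of the amount of data that the solver must receive in a fixed number of messages. Greedy steps followed by sampling attain this exponent, so no other efficient encoding of the table improves it.

Our bounds ignore polynomial factors in the template length, and the hard tables contain objects that violate many descriptors. We leave open the best dependence on $m$, and the trade-off for tables in which every object violates only a bounded number of descriptors.
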